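\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{The Low-Coherence Excess Risk Bound via One Descent Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label embedding turns multiclass classification into least-squares regression by assigning a unit vector to each class. Zhang and Scott bounded the excess classification risk of this method in terms of its excess regression risk and the coherence of the vectors. We give a half-page proof of their theorem that needs no lemmas. The proof moves the prediction one step from the decoded label toward the most probable label and expands a square. The loss saved by this step cannot exceed the excess regression risk, and the bound follows. The argument yields the constant $4-4\lambda$ in place of $4-2\lambda$, where $\lambda$ is the coherence, and we show that this constant is optimal for $0<\lambda\le 1/3$.
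\end{abstract}

\section{Introduction}

A classifier that computes one score per class becomes expensive when the number of classes $C$ is large. \emph{Label embedding} avoids this cost by assigning to the classes unit vectors $g_1,\dots,g_C$ of dimension $n<C$. A regression function $f$ is fitted to these vectors, and a point $x$ receives the label whose vector is closest to $f(x)$.

The vectors cannot all be orthogonal, so even perfect regression may classify suboptimally. The main theorem of \citet{zs25} quantifies this effect through the coherence of the vectors. Its proof identifies the optimal regression output, shows that outputs of small conditional excess risk lie in a ball around it, and determines which labels can be decoded from that ball. This takes six lemmas, followed by two integral estimates.

This paper proves the theorem without locating the optimal output. To show that $f$ has large excess regression risk, it suffices to exhibit one function that does much better. If $f$ decodes to the label $j$ at a point where the label $k$ is most probable, we use
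\[
f+t\,(g_k-g_j)
\]
with an explicit step size $t$. A three-line computation bounds the loss saved by this step, and a single expectation then gives all three terms of the theorem. The only tool beyond algebra is the Cauchy--Schwarz inequality, applied once.

\section{Related work}

We review the work closest to the theorem and identify the ideas that we borrow.

\subsection{Extreme classification}

\textbf{Label embedding.} Low-dimensional label representations have been built from compressed sensing matrices \citep{hsu09} and from graph codes \citep{evron18}, among other sources. \citet{zs25} survey these methods and argue for choosing the representation to have low coherence. Their proof is the only earlier proof of their bound that we know.

\subsection{Excess risk bounds}

The general theory of comparing surrogate and classification risks is due to \citet{zhang04}, \citet{bartlett06} and \citet{steinwart07}.

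\textbf{Inconsistent surrogates.} A convex surrogate that is calibrated for the $C$-class 0-1 loss needs dimension at least $C-1$ \citep{ramaswamy16}. For a related quadratic surrogate with scores restricted to a subspace, \citet{struminsky18} use quadratic programming duality to bound the calibration function from below by a shifted, truncated parabola. Our inequality (\ref{eq:gain}) has the same shape. \citet{nueve24} study the distributions on which the squared loss with a low-dimensional polytope embedding remains calibrated.

\textbf{Comparison with a modified predictor.} \citet{awasthi22} and \citet{mao23} avoid computing a minimal conditional risk by comparing a predictor with a copy in which the scores of the predicted and most probable labels are altered; see also \citet[Section B.9]{zhong25}. Our step adapts this device to an embedding space, where labels have no coordinates of their own. From \citet{zs25} we keep the coherence estimate for the inner products with $g_k-g_j$, and the distinction between small and large margins, with Cauchy--Schwarz applied to the former. Our contribution is to show that one step connects these ingredients directly. Appendix~\ref{app:compare} compares the two proofs.

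\section{Label embedding by low-coherence matrices}\label{sec:main}

Let $(X,Y)$ have law $P$ on $\cX\times\cY$, where $\cY=\{1,\dots,C\}$, and let $P_\cX$ be the law of $X$. Sections~\ref{sec:coh} and~\ref{sec:problem} recall the setting of \citet{zs25}. Section~\ref{sec:bound} states the bound, and Section~\ref{sec:low} treats low noise. The proofs are in Appendix~\ref{app:proofs}, and Table~\ref{tab:symbols} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation for Section~\ref{sec:main}.}\label{tab:symbols}
\begin{tabular}{clcl}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$g_y$ & Vector assigned to label $y$ & $\lambda$ & Coherence\\
$\beta$ & Nearest-vector decoder & $\eta_y(x)$ & Probability of label $y$ at $x$\\
$L,\ \ell$ & Target and surrogate losses & $d(x)$ & Margin at $x$\\
$\cR_L,\ \cR_\ell$ & Risks & $\cE_L,\ \cE_\ell$ & Excess risks\\
\bottomrule
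\end{tabular}
\end{table}

\subsection{Matrix coherence}\label{sec:coh}

\begin{definition}
An \emph{embedding matrix} is a matrix $G\in\CC^{n\times C}$ with columns $g_1,\dots,g_C$ of Euclidean norm one whose \emph{coherence} $\lambda=\max_{i\ne j}|\langle g_i,g_j\rangle|$ is less than $1$.
\end{definition}

We write $a\cdot b=\operatorname{Re}\langle a,b\rangle$. This is a real inner product on $\CC^n$ that induces the Euclidean norm, and $|g_i\cdot g_j|\le\lambda$ for $i\neq j$.

\subsection{Problem statement}\label{sec:problem}

Fix an embedding matrix. For $p\in\CC^n$, let $\beta(p)$ be the smallest label $i$ that minimizes $\|p-g_i\|$. The target and surrogate losses are
\[
L(p,y)=\mathbf 1\{\beta(p)\ne y\},\qquad \ell(p,y)=\tfrac12\|p-g_y\|^2 .
\]

\begin{definition}
Let $\cF$ be the set of measurable functions $\cX\to\CC^n$. For $\mathcal L\in\{L,\ell\}$, the \emph{risk} and \emph{excess risk} of $f\in\cF$ are
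\[
\cR_{\mathcal L}(f)=\EE\,\mathcal L(f(X),Y),\qquad
\cE_{\mathcal L}(f)=\cR_{\mathcal L}(f)-\inf_{f'\in\cF}\cR_{\mathcal L}(f').
\]
\end{definition}

Regression controls $\cE_\ell(f)$, and the problem is to deduce a bound on $\cE_L(f)$.

\subsection{Excess risk bound}\label{sec:bound}

Let $\eta_y(x)=P(Y=y\mid X=x)$. The \emph{margin} $d(x)$ is the gap between the two largest distinct values among $\eta_1(x),\dots,\eta_C(x)$. If all these values coincide we set $d(x)=1$; the proof of the theorem works with any other convention.

\begin{theorem}\label{thm:main}
Let $G$ be an embedding matrix with coherence $\lambda$, and let $K=4-4\lambda$. For every distribution $P$ and every $f\in\cF$,
\begin{equation}\label{eq:main}
\begin{aligned}
\cE_L(f)\le\inf_{r>\frac{2\lambda}{1+\lambda}}\biggl\{
&\frac{2\lambda}{1+\lambda}P_\cX(d(X)<r)
+\sqrt{\frac{K}{(1+\lambda)^2}\,P_\cX(d(X)<r)\,\cE_\ell(f)}\\
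&+\frac{K}{((1+\lambda)r-2\lambda)^2}\,\cE_\ell(f)\biggr\},
\end{aligned}
\end{equation}
where the right side is read as $+\infty$ if $\cE_\ell(f)=+\infty$.
\end{theorem}

Theorem 4 of \citet{zs25} is (\ref{eq:main}) with $4-2\lambda$ in place of $K$. The right side is nondecreasing in $K$, so Theorem~\ref{thm:main} contains their result. The smaller constant can also be extracted from their lemmas, as Appendix~\ref{app:compare} explains. The next result, which is not needed for the theorem, shows that at low coherence the constant can be reduced no further.

\begin{proposition}\label{prop:sharp}
Let $0<\lambda\le1/3$ and $\frac{2\lambda}{1+\lambda}<\delta\le1$. There exist an embedding matrix with $n<C$ and coherence $\lambda$, a distribution $P$, and $f\in\cF$ for which both sides of (\ref{eq:main}) equal $\delta$, and for which (\ref{eq:main}) fails with any smaller value of $K$.
\end{proposition}

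\subsection{Improvement under low noise}\label{sec:low}

When the margin stays away from zero and the coherence is small enough, the bound becomes linear in $\cE_\ell(f)$.

\begin{definition}[\citealp{massart06,zs25}]
A distribution $P$ satisfies the \emph{multiclass Massart noise condition} if $c:=\essinf d(X)$ is positive.
\end{definition}

\begin{corollary}\label{cor:massart}
If $P$ satisfies this condition and $\lambda<c/(2-c)$, then every $f\in\cF$ satisfies
\[
\cE_L(f)\le\frac{(4-4\lambda)\,c}{((1+\lambda)c-2\lambda)^2}\,\cE_\ell(f).
\]
\end{corollary}

The corresponding corollary of \citet{zs25} has numerator $4-2\lambda$. The additional factor $c\le1$ comes from using inequality (\ref{eq:moment}) of our proof directly. For $\lambda\le c/4$, it reduces the order of the coefficient from $c^{-2}$ to $c^{-1}$.

\section{Conclusion and future work}

The coherence bound rests on one fact: a sufficiently costly classification error provides a direction in which the squared loss decreases. Since the proof never computes the minimizer of the surrogate risk, it may be useful for other smooth losses on embedded labels, whose minimizers need not have a closed form.

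\section{Limitations}

The step depends on the unknown class probabilities, so it is a proof device and gives no training algorithm. Proposition~\ref{prop:sharp} concerns the worst matrix of a given coherence and uses $n=C-1$. We do not claim optimality for $\lambda>1/3$, for $n$ much smaller than $C$, or for any particular family of matrices.

\begin{thebibliography}{13}

\bibitem[Awasthi et~al.(2022)]{awasthi22}
P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong.
Multi-class $H$-consistency bounds. \emph{NeurIPS}, 2022.

\bibitem[Bartlett et~al.(2006)]{bartlett06}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem[Evron et~al.(2018)]{evron18}
I.~Evron, E.~Moroshko, and K.~Crammer.
Efficient loss-based decoding on graphs for extreme classification. \emph{NeurIPS}, 2018.

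\bibitem[Hsu et~al.(2009)]{hsu09}
D.~Hsu, S.~M. Kakade, J.~Langford, and T.~Zhang.
Multi-label prediction via compressed sensing. \emph{NeurIPS}, 2009.

\bibitem[Mao et~al.(2023)]{mao23}
A.~Mao, M.~Mohri, and Y.~Zhong.
Cross-entropy loss functions: Theoretical analysis and applications. \emph{ICML}, 2023. arXiv:2304.07288.

\bibitem[Massart and N\'ed\'elec(2006)]{massart06}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning. \emph{Annals of Statistics}, 34:2326--2366, 2006.

\bibitem[Nueve et~al.(2024)]{nueve24}
E.~Nueve, B.~Waggoner, D.~Kimpara, and J.~Finocchiaro.
Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

\bibitem[Ramaswamy and Agarwal(2016)]{ramaswamy16}
H.~G. Ramaswamy and S.~Agarwal.
Convex calibration dimension for multiclass loss matrices. \emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1408.2764.

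\bibitem[Steinwart(2007)]{steinwart07}
I.~Steinwart.
How to compare different loss functions and their risks. \emph{Constructive Approximation}, 26:225--287, 2007.

\bibitem[Struminsky et~al.(2018)]{struminsky18}
K.~Struminsky, S.~Lacoste-Julien, and A.~Osokin.
Quantifying learning guarantees for convex but inconsistent surrogates. \emph{NeurIPS}, 2018. arXiv:1810.11544.

\bibitem[Zhang and Scott(2025)]{zs25}
J.~Zhang and C.~Scott.
Label embedding via low-coherence matrices. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2305.19470 (first version 2023).

\bibitem[Zhang(2004)]{zhang04}
T.~Zhang.
Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 32:56--85, 2004.

\bibitem[Zhong(2025)]{zhong25}
Y.~Zhong.
Fundamental novel consistency theory: $H$-consistency bounds. arXiv:2512.22880, 2025.

\end{thebibliography}

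\appendix

\section{Proofs}\label{app:proofs}

None of the proofs below relies on a cited result.

\subsection{Proof of the main theorem}\label{app:main}

\begin{proof}
We may assume $\cR_\ell(f)<\infty$. At each $x$, let $j=\beta(f(x))$ and let $k$ be the smallest label maximizing $\eta_k(x)$. Suppressing $x$, define the bounded measurable functions
\[
\delta=\eta_k-\eta_j,\qquad
u=\max\{(1+\lambda)\delta-2\lambda,\,0\},\qquad
t=\frac{u}{2-2\lambda},\qquad
v=g_k-g_j .
\]
The function $x\mapsto g_{k(x)}$ decodes to a most probable label, so $\cE_L(f)=\EE\delta$. Also, $0\le\delta\le1$ gives $u\le(1-\lambda)\delta$, and hence $t\le\delta$.

We compare $f$ with $f+tv$. Fix $x$ with $t>0$. Then $j\ne k$, and
\[
s:=1-g_j\cdot g_k\;=\;g_k\cdot v\;=\;-g_j\cdot v\;=\;\tfrac12\|v\|^2\;\ge\;1-\lambda .
\]
The labels $y\notin\{j,k\}$ satisfy $g_y\cdot v\ge-2\lambda$ and have total probability at most $1-\delta$. Moreover $f\cdot v\le0$, because $f$ is at least as close to the unit vector $g_j$ as to the unit vector $g_k$. Expanding the square gives
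\begin{equation}\label{eq:gain}
\begin{aligned}
\sum_y\eta_y\bigl[\ell(f,y)-\ell(f+tv,y)\bigr]
&=t\Bigl[\sum_y\eta_y\,g_y\cdot v-f\cdot v-ts\Bigr]\\
&\ge t\bigl[s(\delta-t)-2\lambda(1-\delta)\bigr]\\
&\ge t\bigl[u-(1-\lambda)t\bigr]=u^2/K,
\end{aligned}
\end{equation}
where the last inequality uses $s\ge1-\lambda$ and $t\le\delta$. Where $t=0$, both ends of (\ref{eq:gain}) vanish. Since $f+tv\in\cF$, averaging over $x$ yields
\begin{equation}\label{eq:moment}
\EE u^2\le K\bigl(\cR_\ell(f)-\cR_\ell(f+tv)\bigr)\le K\,\cE_\ell(f).
\end{equation}

Now let $r>2\lambda/(1+\lambda)$. At every $x$,
\begin{equation}\label{eq:pointwise}
\delta\le\frac{2\lambda+u}{1+\lambda}\,\mathbf 1\{d<r\}+\frac{u^2}{((1+\lambda)r-2\lambda)^2}.
\end{equation}
Indeed, if $d<r$, the first term is at least $\delta$ by the definition of $u$. If $d\ge r$ and $\delta>0$, then $\delta\ge d\ge r$, so the second term is at least $1$. Take expectations in (\ref{eq:pointwise}), use the Cauchy--Schwarz inequality $\EE[u\mathbf 1\{d<r\}]\le\sqrt{P_\cX(d(X)<r)\,\EE u^2}$, and insert (\ref{eq:moment}). This gives (\ref{eq:main}).
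\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Choose an integer $m\ge1+1/\lambda$ and let $C=m+2$. Let $w_3,\dots,w_C\in\RR^{m-1}$ be the unit vertices of a regular simplex centered at the origin. They sum to zero and have pairwise inner products $-1/(m-1)\ge-\lambda$. Put
\[
a=\sqrt{(1-\lambda)/2},\qquad b=\sqrt{(1+\lambda)/2},\qquad z=\lambda/a .
\]
Since $\lambda\le1/3$, we have $z^2=2\lambda^2/(1-\lambda)\le\lambda$. In $\RR\times\RR\times\RR^{m-1}\subset\CC^{C-1}$, define the unit vectors
\[
g_1=(-a,b,0),\qquad g_2=(a,b,0),\qquad g_i=\bigl(-z,0,\sqrt{1-z^2}\,w_i\bigr)\quad(i\ge3).
\]
For distinct $i,i'\ge3$,
\[
g_1\cdot g_2=g_1\cdot g_i=-g_2\cdot g_i=\lambda,\qquad
g_i\cdot g_{i'}=z^2-\frac{1-z^2}{m-1}\in[-\lambda,\lambda],
\]
so the coherence is $\lambda$.

Let $\cX$ be a single point, $\eta=(0,\delta,\frac{1-\delta}{m},\dots,\frac{1-\delta}{m})$, and $f=(0,\delta b,0)$. Label $2$ is the most probable, because $1/m<\lambda<\delta$. Since $f\cdot g_1=f\cdot g_2>0=f\cdot g_i$ for $i\ge3$, the decoder returns label $1$. Thus $\cE_L(f)=\delta$. With $u=(1+\lambda)\delta-2\lambda>0$, the bias--variance identity gives
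\[
\cE_\ell(f)=\tfrac12\|\EE g_Y-f\|^2=\tfrac12\bigl(a\delta-z(1-\delta)\bigr)^2=\frac{u^2}{8a^2}=\frac{u^2}{4-4\lambda}.
\]
As $r\to\infty$, the expression in braces in (\ref{eq:main}) therefore tends to $(2\lambda+u)/(1+\lambda)=\delta$. Together with Theorem~\ref{thm:main}, this shows that the infimum equals $\delta$. With a smaller $K$ the limit is less than $\delta$, so (\ref{eq:main}) fails.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:massart}}

\begin{proof}
Use the notation of Appendix~\ref{app:main}, and let $\rho=(1+\lambda)c-2\lambda$, which is positive by hypothesis. Almost surely, either $\delta=0$ or $\delta\ge d\ge c$. In the second case, $u\ge\rho$ and $u/\delta=1+\lambda-2\lambda/\delta\ge\rho/c$. Hence $\delta\le c\,u^2/\rho^2$ in both cases. Take expectations and apply (\ref{eq:moment}).
\end{proof}

\section{Extended discussion}\label{app:compare}

\subsection{Comparison with the original proof}

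Table~\ref{tab:compare} shows what becomes of each part of the proof of \citet{zs25}.

\begin{table}[ht]
\centering
\caption{The original proof and the present one.}\label{tab:compare}
\begin{tabular}{p{0.56\textwidth}p{0.35\textwidth}}
\toprule
\citet{zs25} & Appendix~\ref{app:main}\\
\midrule
Lemma 7: the conditional excess 0-1 risk & Kept, as $\cE_L(f)=\EE\delta$\\
Lemma 8: strict convexity and the surrogate minimizer & Not needed\\
Lemma 9: sublevel sets of strictly convex functions & Not needed\\
Lemma 10: small excess risk confines the output to a ball & Not needed\\
Lemma 11: distances to two labels keep their order on a ball & Only the coherence estimate is kept, in the second line of (\ref{eq:gain})\\
Lemma 12: a calibration implication, later inverted & Not needed\\
Separate integral estimates for small and large margins & One expectation of (\ref{eq:pointwise})\\
\bottomrule
\end{tabular}
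\end{table}

The bias--variance identity alone would shorten Lemmas 8--10, but it would leave the geometric part of the argument in place. That part estimates the distance from the optimal output to the hyperplane bisecting $g_j$ and $g_k$. It must normalize by $\|g_k-g_j\|=\sqrt{2s}$, control terms in both $\sqrt s$ and $1/\sqrt s$, and apply Cauchy--Schwarz in $\CC^n$. The loss saved by a step needs no normalization. In (\ref{eq:gain}), $s$ enters linearly with the nonnegative coefficient $t(\delta-t)$, so it can be replaced by $1-\lambda$ at once.

\subsection{The constant}

Lemma 11 of \citet{zs25} has $\sqrt{2-2\lambda}$ in a denominator, and their Lemma 12 uses the weaker value $\sqrt{2-\lambda}$. Keeping the former would give $K=4-4\lambda$ by their method as well. The single step thus loses nothing relative to their geometric argument. By Proposition~\ref{prop:sharp}, no argument can give a smaller constant when $0<\lambda\le1/3$.

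\end{document}
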